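\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hx}{\hat{x}}
\newcommand{\hz}{\hat{z}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\trace}{trace}

\title{Backward Stable Preconditioned Normal Equations\\
with a Preconditioner in Half the Digits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurate a preconditioner must be when a least squares
problem is solved directly from preconditioned normal equations. Our bounds
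contain the perturbation bound of Garrison and Ipsen as a special case. They
also control the backward error, admit errors in every step, and apply to
matrices of any rank and condition number. If the right hand side is centered
by a vector that the sketch supplies, then the error in the preconditioner
enters only to second order. With working precision $u$ and a preconditioner
in precision $u_s$, the backward error of the resulting algorithm is of order
$u+\min\{u\,u_s^2\,\kappa(A),\,u_s\sqrt u\}$, up to polynomial factors in the
dimensions. Hence a preconditioner with half the working digits gives a
backward stable solution for every matrix, without iterative refinement or
condition estimation. We prove matching lower bounds for all methods that
choose a preconditioner from low precision data, and show that without
centering the worst case error is of order $\sqrt{u\,u_s}$.
\end{abstract}

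\noindent\textbf{MSC codes.} 65F20, 65F08, 65G50, 68W20

\section{Introduction}

Let $A\in\R^{m\times n}$ with $m\ge n$, and $b\in\R^m$. Our subject is the
direct solution of the least squares problem
\begin{equation}\label{e_ls}
\min_x\|Ax-b\|_2
\end{equation}
from normal equations with a preconditioner $R_s$. A typical preconditioner
comes from a QR factorization $\Omega A=Q_sR_s$ of a random sketch. It is
computed with unit roundoff $u_s$, while the preconditioned matrix
$A_p\equiv AR_s^{-1}$ and everything after it are computed with unit roundoff
$u\le u_s$. We ask how large $u_s$ can be, and compare three systems. The
first two are due to Ipsen~\cite{I25}.

\paragraph{Preconditioned Normal Equations (PNE).}
The preconditioner acts on both sides,
\begin{equation}\label{e_pne}
A_p^TA_p\,y=A_p^Tb,\qquad R_sx=y.
\end{equation}

\paragraph{Half-Preconditioned Normal Equations (HPNE).}
The preconditioner acts on the left only,
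\begin{equation}\label{e_hpne}
A_p^TA\,x=A_p^Tb.
\end{equation}

\paragraph{Centered Preconditioned Normal Equations (CPNE).}
Appending $b$ to the sketch produces the vector $c_s\equiv Q_s^T\Omega b$,
also in precision $u_s$. We move the origin in \eqref{e_pne} to $c_s$,
\begin{equation}\label{e_cpne}
A_p^TA_p\,z=A_p^T(b-A_pc_s),\qquad R_sx=c_s+z.
\end{equation}
In working precision this adds one matrix vector product to the PNE. The
vector $R_s^{-1}c_s$ is the starting guess that Rokhlin and
Tygert~\cite{RT08} proposed for iterative solvers.

\medskip
The main theorem of Garrison and Ipsen \cite[Theorem 3.2]{GI26}, restated in
Lemma~\ref{l_gi}, bounds the forward error of the PNE. It requires a matrix of
full rank and a relative error in $R_s$ below $1/\kappa(R_s)$, which amounts
to $u_s\kappa(A)\lesssim1$. It also takes the normal equations to be formed
and solved exactly. We remove all three restrictions. Table~\ref{tab} shows
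the outcome.

\begin{table}[h]
\centering
\begin{tabular}{lll}
& Backward error is of order $u$ if & Worst case over all $A$, $b$\\ \hline
PNE, HPNE & $u_s\lesssim\max\{1/\kappa(A),\rho,u\}$ & $\sqrt{u\,u_s}$\\[2pt]
CPNE & $u_s^2\lesssim\max\{1/\kappa(A),\rho,u\}$ & $u+u_s\sqrt u$
\end{tabular}
\caption{Backward errors with the preconditioner of Section~\ref{s_prec},
up to polynomial factors in the dimensions. Here $\rho$ is the relative
residual.}\label{tab}
\end{table}

\subsection{Contributions and Overview}

\begin{enumerate}
\item We bound the backward and forward errors of the PNE and CPNE when every
step is perturbed (Theorem~\ref{t_main} in Section~\ref{s_new}). The bounds
contain \cite[Theorem 3.2]{GI26}, and do not involve the smallest singular
value of the computed preconditioned matrix. There are corresponding bounds
for the HPNE (Theorem~\ref{t_hpne} in Section~\ref{s_hpne}).
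\item A floating point implementation of the CPNE runs to completion
regardless of rank and condition number, and is backward stable for
$u_s\lesssim\sqrt u$ (Theorem~\ref{t_fp} in Section~\ref{s_fp}).
\item In a worst case perturbation model, no choice of preconditioner improves
the dependence on $u_s$ in Table~\ref{tab}, and no uncentered method attains
the second row (Theorem~\ref{t_low} in Section~\ref{s_direct}).
\item For deterministic methods in high dimension, $K$ further products with
$A$ or $A^T$ reduce the worst case error $u_s\sqrt u$ by at most a factor of
order $K$ (Theorem~\ref{t_iter} in Section~\ref{s_iter}).
\end{enumerate}

\paragraph{Overview.}
Notation (Section~\ref{s_not}) and related results (Section~\ref{s_exist})
come first. The upper bounds (Sections \ref{s_pne} and~\ref{s_hpne}) precede
the lower bounds (Section~\ref{s_low}). The algorithm and its roundoff error
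analysis (Section~\ref{s_prec}) are followed by an example in IEEE arithmetic
(Section~\ref{s_num}).

\subsection{Notation}\label{s_not}

Throughout, $A\neq0$, $b\neq0$, and $\|\cdot\|$ is the two-norm. We set
$\kappa(A)\equiv\|A\|/\sigma_n(A)$, with $1/\kappa(A)=0$ if $\rank(A)<n$. If
$\rank(A)=n$, then $A^\dagger\equiv(A^TA)^{-1}A^T$ and
$x_*\equiv A^\dagger b$. With a computed solution $\hx$ we associate
\[
r\equiv b-A\hx,\qquad \xi\equiv\|A\|\|\hx\|+\|b\|,\qquad
\rho\equiv\|r\|/\xi\le1.
\]
The \emph{backward error} $\eta$ of $\hx$ is the smallest $t\ge0$ such that
$\hx$ minimizes $\|(A+\Delta A)x-(b+\Delta b)\|$ for some
$\|\Delta A\|\le t\|A\|$ and $\|\Delta b\|\le t\|b\|$. The symbol $\lesssim$
appears only in discussions, where it hides polynomial factors in the
dimensions.

Here is the bound that we improve.

\begin{lemma}[Theorem 3.2 in \cite{GI26}]\label{l_gi}
Let $\rank(A)=n$; $R_s$ be nonsingular; $\|E_s\|\|R_s^{-1}\|<1$;
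$A_1\equiv(A+E_A)(R_s+E_s)^{-1}$; and $\eps_A\equiv\|E_A\|/\|A\|$. If
$A_1^TA_1\hat y=A_1^Tb$ and $(R_s+E_s)\hx=\hat y\ne0$, then
\[
\frac{\|\hx-x_*\|}{\|\hx\|}\le\kappa(R_s)\kappa(A_p)\,\eps_A
\left(\kappa(R_s)\kappa(A_p)\frac{\|r\|}{\|A\|\|\hx\|}+1+\kappa(A)\eps_A\right).
\]
\end{lemma}

Our upper bounds rest on the next lemma. It combines the perturbation of Rigal
and Gaches for linear systems \cite[Theorem 7.1]{H02} with that of
Stewart~\cite{S77} for least squares problems.

\begin{lemma}\label{l_back}
For every $s\in\R^m$,
\[
\eta\le\frac{\|r-s\|}{\xi}+\frac{\|A^Ts\|}{\|A\|\|s\|},
\]
where the second summand is omitted if $s=0$. In particular, $\eta\le\rho$.
\end{lemma}

\begin{proof}
Set
\[
E\equiv\frac{\|A\|}{\xi\|\hx\|}(r-s)\hx^T,\qquad
\Delta b\equiv-\frac{\|b\|}{\xi}(r-s),
\]
with $E\equiv0$ if $\hx=0$. Both have relative size at most $\|r-s\|/\xi$, and
$b+\Delta b-(A+E)\hx=s$. This settles the case $s=0$. Otherwise let
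$P\equiv ss^T/\|s\|^2$ and $A'\equiv(I-P)(A+E)$. The residual
$b+\Delta b-A'\hx=s+P(A+E)\hx$ is a multiple of $s$, hence orthogonal to
$\range(A')$. Thus $\hx$ solves the problem with data $A'$ and $b+\Delta b$.
Finally, $A'-A=(I-P)E-PA$ and $\|PA\|=\|A^Ts\|/\|s\|$.
\end{proof}

The lower bounds use a variant of Wedin's theorem \cite[Theorem 20.1]{H02}.

\begin{lemma}\label{l_wedin}
If $\|A\|=1$ and $\eta<\sigma\equiv\sigma_n(A)$, then
\[
\|\hx-x_*\|\le\frac{\eta\,(\|b\|+\|x_*\|)}{\sigma-\eta}
+\frac{\eta\,\|b-Ax_*\|}{(\sigma-\eta)^2}.
\]
\end{lemma}

\begin{proof}
Let $\Delta A$ and $\Delta b$ attain $\eta$. Then $A'\equiv A+\Delta A$ has
$\sigma_n(A')\ge\sigma-\eta$. Since $A^T(b-Ax_*)=0$,
\[
\hx-x_*=(A')^\dagger(\Delta b-\Delta A\,x_*)
+\big((A')^TA'\big)^{-1}\Delta A^T(b-Ax_*).\qedhere
\]
\end{proof}

\section{Existing Work}\label{s_exist}

The closest results are the forward error bounds for the PNE and HPNE in
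\cite{GI26,I25}. The algorithm in \cite[Section 6.1]{GI26} estimates
$\kappa(A)$, and reverts to a double precision preconditioner once the
estimate exceeds $10^8$. The same restriction $u_s\kappa(A)\lesssim1$ appears
in the mixed precision Cholesky-QR algorithm of Garrison, Chen and
Ipsen~\cite{GCI26}.

Several randomized solvers are known to be backward stable when the
preconditioner is computed in working precision. Meier, Nakatsukasa, Townsend
and Webb \cite{MNTW24} form $A_p$ explicitly and apply LSQR. Their method is
backward stable provided LSQR is so on the well conditioned matrix $A_p$, and
random smoothing handles numerically singular matrices. They also observe that
the starting guess of \cite{RT08} improves the stability of
sketch-and-precondition. Epperly, Meier and Nakatsukasa \cite{EMN24}, and Xu
and Lu \cite{XL24}, prove backward stability of iterative solvers with
refinement for $u\kappa(A)\ll1$. For $m\gg n\gg1$ these iterative solvers need
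fewer operations than any method that forms $A_p$, including ours. The benefit
of solving for a correction is also familiar from Bj\"orck's corrected
seminormal equations \cite{B87}.

Low precision preconditioners for iterative least squares solvers are analyzed
by Higham and Pranesh \cite{HP21}, Carson and Dau\v{z}ickait\.e \cite{CD25},
and McLaughlin, Holton and Choi~\cite{MHC26}. For Cholesky-QR, Liu and Fasi
\cite{LF26} bound the reduction in condition number that a low precision
preconditioner achieves. They repeat the preconditioning, at a cost of order
$mn^2$ each time, until the condition number is small enough. Randomized
Cholesky-QR with pivoting and truncation accommodates rank deficiency
\cite{CQRRPT}. The Q-less version of Balabanov, Melnichenko and Mahoney
\cite{BMM26} applies for $u\kappa(A)\lesssim1$, and solves least squares
problems with subsequent refinement steps. We borrow from \cite{F20,HP21} the
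idea of a shift that prevents breakdown.

The backward stability guarantees above rely on a well conditioned
preconditioned matrix or on iteration. The CPNE need neither. We are not aware
of an earlier bound for a direct method that is of second order in the
preconditioner error and holds for all condition numbers, nor of matching
lower bounds.

Two further ingredients are classical. The joint role of the residual and the
singular values in the backward error is known from Karlson and Wald\'en
\cite{KW97}. The adversary for matrix vector products in Section~\ref{s_iter}
is Nemirovsky's \cite{N92}; see \cite{DEM26} for recent lower bounds of this
type.

\section{Preconditioned Normal Equations (PNE and CPNE)}\label{s_pne}

We enlarge the model of Lemma~\ref{l_gi} so that it covers all roundoff errors
(Section~\ref{s_model}), and then prove the main theorem
(Section~\ref{s_new}).

\subsection{Extension of the perturbation model to all steps}\label{s_model}

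\begin{assumptions}\label{a_1}
Let $W\in\R^{n\times m}$ and $R_s\equiv WA$; let $R_s+E_s$ be nonsingular;
$e_b\in\R^m$; and
\[
A_1\equiv(A+E_A)(R_s+E_s)^{-1}.
\]
Let $\alpha\ge\|A_1\|$ and $\beta\ge\|W\|$ satisfy $\chi\equiv\alpha\beta\ge1$,
and let
\[
\|E_A\|\le\eps_A\|A\|,\qquad\|e_b\|\le\eps_A\|b\|,\qquad
\|E_s\|\le\eps_s\,\beta\|A\|.
\]
\end{assumptions}

If $\rank(A)=n$, then every nonsingular $R_s$ has this form, with
$W=A_p^\dagger$. For a sketch one can take $W=Q_s^T\Omega P$, where $P$ is the
orthogonal projector onto $\range([A\ \ b])$. Since $\|R_s\|\le\beta\|A\|$,
the value $\eps_s=\|E_s\|/\|R_s\|$ of \cite{GI26} is admissible.

For $W=A_p^\dagger$ and no perturbations, one can take $\chi=\kappa(A_p)$. In
general, though, $\chi$ depends on $A_1$ only through its largest singular
value. Section~\ref{s_prec} achieves $\chi=7.5$ even when $A_1$ is rank
deficient.

Lemma~\ref{l_gen} bounds the errors of an arbitrary vector in terms of its
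residual in the preconditioned normal equations.

\begin{lemma}\label{l_gen}
Under Assumptions~\ref{a_1}, let $\hx\in\R^n$ and
\[
\tilde r\equiv b+e_b-(A+E_A)\hx,\qquad g\equiv A_1^T\tilde r,\qquad
\psi\equiv\frac{\beta\|g\|}{\xi},\qquad\zeta\equiv\max\{1/\kappa(A),\rho\}.
\]
If $\zeta>0$, then
\begin{equation}\label{e_genb}
\eta\le4\eps_A+2\psi+\frac{2\eps_s\psi}{\zeta}.
\end{equation}
If $\rank(A)=n$, then
\begin{equation}\label{e_genf}
\frac{\|A\|\|\hx-x_*\|}{\xi}\le
\kappa(A)\eps_A\big(\kappa(A)\rho+1+\kappa(A)\eps_A\big)
+\kappa(A)\,\psi\,\big(1+\kappa(A)\eps_s\big).
\end{equation}
\end{lemma}

\begin{proof}
From $A+E_A=A_1(WA+E_s)$ follows $(A+E_A)^T\tilde r=A^TW^Tg+E_s^Tg$. Hence
$s\equiv\tilde r-W^Tg$ satisfies
\begin{equation}\label{e_id}
r-s=E_A\hx-e_b+W^Tg,\qquad A^Ts=E_s^Tg-E_A^T\tilde r.
\end{equation}
With $\|\tilde r\|\le(\rho+\eps_A)\xi$, this gives
\begin{equation}\label{e_s}
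\|r-s\|\le(\eps_A+\psi)\,\xi,\qquad
\|A^Ts\|\le\big(\eps_s\psi+\eps_A(\rho+\eps_A)\big)\|A\|\,\xi.
\end{equation}
To obtain \eqref{e_genf}, insert \eqref{e_s} into
\begin{equation}\label{e_fwd}
x_*-\hx=A^\dagger r=A^\dagger(r-s)+(A^TA)^{-1}A^Ts.
\end{equation}

If $\rho\le2(\eps_A+\psi)$, then \eqref{e_genb} follows from $\eta\le\rho$.
So let $\rho>2(\eps_A+\psi)$. Then \eqref{e_s} implies
\[
\|s\|\ge\tfrac12\rho\,\xi>0,\qquad
\|A^Ts\|\le\big(\eps_s\psi+\tfrac32\eps_A\rho\big)\|A\|\,\xi.
\]
If $\zeta=\rho$, apply Lemma~\ref{l_back} to $s$,
\[
\eta\le\eps_A+\psi+2\eps_s\psi/\rho+3\eps_A.
\]
If $\zeta=1/\kappa(A)>\rho$, then $\rank(A)=n$. Apply Lemma~\ref{l_back} to
$s'\equiv s-(A^\dagger)^TA^Ts$, which has $A^Ts'=0$,
\[
\eta\le\eps_A+\psi+\kappa(A)\big(\eps_s\psi+\tfrac32\eps_A\rho\big)
\le\tfrac52\eps_A+\psi+\eps_s\psi/\zeta.\qedhere
\]
\end{proof}

\subsection{Improved perturbation bound}\label{s_new}

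Theorem~\ref{t_main} treats the PNE and CPNE together. The perturbations $F$
and $f$ represent the errors from forming and solving the normal equations.
None of the perturbations has to be small.

\begin{theorem}\label{t_main}
Under Assumptions~\ref{a_1}, let $c_s\equiv Wb$ and
$b_1\equiv b+e_b-A_1(c_s+e_s)$. Let $\hz$ and $\hx$ satisfy
\begin{equation}\label{e_comp}
(A_1^TA_1+F)\,\hz=A_1^Tb_1+f,\qquad(R_s+E_s)\,\hx=c_s+e_s+\hz,
\end{equation}
where $\eps_c\ge\max\{\eps_s,\eps_A\}$ and
\[
\|e_s\|\le\eps_c\,\beta\|b\|,\qquad\|F\|\le\eps_G\,\alpha^2,\qquad
\|f\|\le\eps_G\,\alpha\|b_1\|.
\]
Set $\theta\equiv3\chi^2\eps_G$ and $\tau\equiv\sqrt{\theta\,\eps_s\eps_c}$. Then
\begin{equation}\label{e_mainb}
\eta\le4\eps_A+2\theta(\rho+2\eps_c)
+\frac{2\tau^2}{\max\{1/\kappa(A),\,\rho,\,\tau\}},
\end{equation}
where the last summand is zero if $\tau=0$. If $\rank(A)=n$, then also
\begin{equation}\label{e_mainf}
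\frac{\|A\|\|\hx-x_*\|}{\xi}\le
\kappa(A)\eps_A\big(\kappa(A)\rho+1+\kappa(A)\eps_A\big)
+\kappa(A)\,\theta\,(\rho+\eps_c)\big(1+\kappa(A)\eps_s\big).
\end{equation}
\end{theorem}

\begin{proof}
We bound $\psi$ in Lemma~\ref{l_gen}. The second equation in \eqref{e_comp}
gives $(A+E_A)\hx=A_1(c_s+e_s+\hz)$, so that $\tilde r=b_1-A_1\hz$. The first
equation then gives $g=F\hz-f$. Since
$\|b_1\|\le\|\tilde r\|+\alpha\|\hz\|$,
\begin{equation}\label{e_g}
\|g\|\le\eps_G\,\alpha\big(2\alpha\|\hz\|+\|\tilde r\|\big).
\end{equation}
We do not estimate $\hz$ by inverting $A_1^TA_1+F$, which can be singular.
Instead we read it off the second equation in \eqref{e_comp},
\begin{equation}\label{e_z}
\hz=(WA+E_s)\hx-(Wb+e_s)=-Wr+E_s\hx-e_s.
\end{equation}
Thus $\|\hz\|\le\beta(\rho+\eps_c)\xi$. Insert this and
$\|\tilde r\|\le(\rho+\eps_c)\xi$ into \eqref{e_g},
\[
\psi\le\eps_G(2\chi^2+\chi)(\rho+\eps_c)\le\theta(\rho+\eps_c).
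\]
Now \eqref{e_mainf} follows from \eqref{e_genf}. If $\zeta>\tau$, then
\eqref{e_genb} and $\rho\le\zeta$ imply
\[
\eta\le4\eps_A+2\theta(\rho+\eps_c)+2\theta\eps_s+2\tau^2/\zeta,
\]
and \eqref{e_mainb} follows from $\eps_s\le\eps_c$. If $\zeta\le\tau$, then
$\eta\le\rho\le\tau$, while the last summand in \eqref{e_mainb} equals
$2\tau$.
\end{proof}

To interpret Theorem~\ref{t_main}, let $\chi\lesssim1$,
$\eps_A,\eps_G\lesssim u$ and $\eps_s\lesssim u_s$. For the CPNE, the center is
as accurate as the preconditioner, so $\eps_c\lesssim u_s$ and
\begin{equation}\label{e_lawc}
\eta\lesssim u+\min\big\{u\,u_s^2\,\kappa(A),\ \ u\,u_s^2/\rho,\ \ u_s\sqrt u\big\}.
\end{equation}
The PNE are the special case $e_s=-c_s$. Here $\eps_c=1$ and
\begin{equation}\label{e_lawp}
\eta\lesssim u+\min\big\{u\,u_s\,\kappa(A),\ \ u\,u_s/\rho,\ \ \sqrt{u\,u_s}\big\}.
\end{equation}
The two factors $u_s$ in \eqref{e_lawc} have different origins. By
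\eqref{e_id}, only the part $E_s^Tg$ of the error in the normal equations is
harmful. By \eqref{e_z}, centering makes $g$ itself small when the residual is
small. This does not require $R_s^{-1}c_s$ to have any correct digits.

\begin{remark}[Lemma~\ref{l_gi} as a special case]
Take $W=A_p^\dagger$, $e_s=-c_s$, and let $e_b$, $F$ and $f$ vanish. Then
$g=0$, and the summand $\|b\|$ in $\xi$ is not needed to pass from
\eqref{e_id} to \eqref{e_s}. Hence \eqref{e_fwd} gives
\[
\frac{\|\hx-x_*\|}{\|\hx\|}\le\kappa(A)\,\eps_A
\left(\kappa(A)\frac{\|r\|}{\|A\|\|\hx\|}+1+\kappa(A)\eps_A\right).
\]
This implies Lemma~\ref{l_gi}, because $\kappa(A)\le\kappa(R_s)\kappa(A_p)$.
The error $E_s$ is absent from Lemma~\ref{l_gi} because it acts only through
$F$ and $f$.
\end{remark}

\section{Half-Preconditioned Normal Equations (HPNE)}\label{s_hpne}

Lemma~\ref{l_gen} also applies to the HPNE. The model of
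\cite[Theorem 4.2]{GI26} corresponds to $F=0$ and $f=0$ below.

\begin{theorem}\label{t_hpne}
Under Assumptions~\ref{a_1} with $e_b=0$, let
\[
\big(A_1^T(A+E_A)+F\big)\hx=A_1^Tb+f,\qquad
\|F\|\le\eps_G\,\alpha\|A\|,\qquad\|f\|\le\eps_G\,\alpha\|b\|.
\]
With $\tau\equiv\sqrt{\chi\,\eps_G\eps_s}$,
\[
\eta\le4\eps_A+2\chi\eps_G+\frac{2\tau^2}{\max\{1/\kappa(A),\,\rho,\,\tau\}},
\]
where the last summand is zero if $\tau=0$. If $\rank(A)=n$, then
\eqref{e_genf} holds with $\chi\eps_G$ in place of $\psi$.
\end{theorem}

\begin{proof}
Here $g=F\hx-f$, so that $\psi\le\chi\eps_G$. Apply Lemma~\ref{l_gen}, and use
$\eta\le\rho\le\tau$ instead of \eqref{e_genb} if $\zeta\le\tau$.
\end{proof}

Theorem~\ref{t_hpne} shows that the HPNE obey the first order bound
\eqref{e_lawp}, like the PNE.

\section{Lower Bounds}\label{s_low}

We show that the dependence on the preconditioner in Theorems \ref{t_main}
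and~\ref{t_hpne} is optimal for direct methods (Section~\ref{s_direct}), and
then limit what iteration can add (Section~\ref{s_iter}). Both results concern
worst case perturbations in the following model, rather than a particular
rounding rule.

\begin{definition}\label{d_two}
A \emph{two-stage method} with $N$ test vectors and parameters
$0<\eps_s,\eps_G\le1$ proceeds as follows.
\begin{enumerate}
\item It receives $\tilde A$ and $\tilde b$ with
$\|\tilde A-A\|\le\eps_s\|A\|$ and $\|\tilde b-b\|\le\eps_s\|b\|$. It then
chooses, possibly at random, pairs $(p_i,t_i)\in\R^n\times\R$. These define
the test vectors $w_i\equiv Ap_i+t_ib$, $1\le i\le N$.
\item It receives numbers $g_{ij}$ with
$|g_{ij}-w_i^Tw_j|\le\eps_G\|w_i\|\|w_j\|$, $1\le i,j\le N$, and returns $\hx$.
\end{enumerate}
All computations on the received data are exact and unrestricted. The method
is \emph{uncentered} if every pair has $p_i=0$ or $t_i=0$.
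\end{definition}

The CPNE are a two-stage method with $N=n+1$. The PNE and HPNE are uncentered,
with $N=n+1$ and $N=2n+1$. The definition also covers all variants with
shifts, pivoting, truncation, scaling, or non-triangular preconditioners that
are determined from the same data.

We call $v\in\R^k$ a \emph{random sign vector} if its elements are independent
and uniform on $\{\pm1/\sqrt k\}$. For fixed $y\in\R^k$, Hoeffding's
inequality gives
\begin{equation}\label{e_hoef}
\mathbb P\big[\,|v^Ty|>\|y\|/\sqrt2\,\big]\le2e^{-k/4}.
\end{equation}
In both proofs, $k\equiv n-1$ and $\lambda\equiv\eps_s/2$; the vector
$q_i\in\R^k$ holds the trailing $k$ elements of $p_i$; $e_1$ and $e_m$ are
canonical vectors; and
\begin{equation}\label{e_hard}
A=\begin{bmatrix}1&0\\0&B\\0&0\end{bmatrix}\in\R^{m\times n},\qquad
B\in\R^{k\times k},\qquad\|B\|\le\lambda.
\end{equation}
The block $B$ is invisible in low precision. It is arranged so that its large
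singular values contaminate every test vector and mask the small ones.

\subsection{Direct methods}\label{s_direct}

\begin{theorem}\label{t_low}
Let $m>n\ge2$, and consider a two-stage method with $N\le e^{(n-1)/4}/12$. Set
$\eps_c\equiv1$ if the method is uncentered, and $\eps_c\equiv\eps_s$
otherwise. Let
\[
\tau_0\equiv\sqrt{\eps_G\,\eps_s\eps_c}\le\sigma\le\eps_s/2,\qquad
0\le\omega\le\sigma.
\]
Then there are $A$ and $b$ with $\|A\|=1$, $\kappa(A)=1/\sigma$,
$\|b-Ax_*\|=\omega$ and $\|b\|,\|x_*\|\in[1,3/2]$, and admissible errors in
Definition~\ref{d_two}, such that with probability at least $1/3$
\[
\|\hx-x_*\|\ge\frac{\tau_0^2\,\kappa(A)^2}{16}\qquad\text{and}\qquad
\eta\ge\frac{\tau_0^2\,\kappa(A)}{80}.
\]
\end{theorem}

\begin{proof}
\emph{The problems.} Let $h,v\in\R^k$ be independent random sign vectors, and
$\delta\equiv\tau_0^2/(16\sigma^2)\le1/16$. In \eqref{e_hard} set
\[
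B\equiv\lambda(I-vv^T)+\sigma vv^T,\qquad
x_\pm\equiv\begin{bmatrix}1\\h\pm\delta v\end{bmatrix},\qquad
b_\pm\equiv Ax_\pm+\omega e_m,
\]
and choose the sign uniformly at random. The problem $(A,b_\pm)$ has the
solution $x_\pm$ and the stated norms. In the first stage return
$\tilde A=e_1e_1^T$ and $\tilde b=e_1+\omega e_m$. This is admissible, since
the errors are at most $17\lambda/16\le\eps_s$. Hence the pairs $(p_i,t_i)$
are independent of $h$, $v$ and the sign.

\emph{The test vectors.} Let $y_i\equiv q_i+t_ih$. Apply \eqref{e_hoef} to
$h$, and then to $v$. With probability at least $1-4Ne^{-k/4}\ge2/3$,
\begin{equation}\label{e_good}
|h^Tq_i|\le\|q_i\|/\sqrt2\quad\text{and}\quad|v^Ty_i|\le\|y_i\|/\sqrt2,
\qquad1\le i\le N.
\end{equation}
Assume \eqref{e_good}. The distance from $h$ to the span of $q_i$ is at least
$1/\sqrt2$, so that $\|y_i\|\ge|t_i|/\sqrt2$. Therefore
\[
\nu_i\equiv\|(I-vv^T)y_i\|\ge\|y_i\|/\sqrt2\ge\max\big\{|v^Ty_i|,\ |t_i|/2\big\}.
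\]
The middle block of $w_i^\pm\equiv Ap_i+t_ib_\pm$ is
$By_i\pm t_i\delta\sigma v$, and the other blocks do not depend on the sign.
Projecting the middle block onto the orthogonal complement of $v$ shows
$\|w_i^\pm\|\ge\lambda\nu_i$. For an uncentered method we have in addition
$|t_i|\le\|w_i^\pm\|$, because $t_i=0$ or $w_i^\pm=t_ib_\pm$. In either case,
\begin{equation}\label{e_test}
|v^Ty_i|\le\frac{2}{\eps_s}\|w_i^\pm\|,\qquad|t_i|\le\frac{4}{\eps_c}\|w_i^\pm\|.
\end{equation}

\emph{The inner products.} If \eqref{e_good} fails, return exact values.
Otherwise let $g_{ij}$ be the average of $(w_i^+)^Tw_j^+$ and
$(w_i^-)^Tw_j^-$. From $Bv=\sigma v$ and \eqref{e_test} follows
\[
|g_{ij}-(w_i^\pm)^Tw_j^\pm|=\delta\sigma^2\,|t_i\,v^Ty_j+t_j\,v^Ty_i|
\le\frac{16\,\delta\sigma^2}{\eps_s\eps_c}\|w_i^\pm\|\|w_j^\pm\|
=\eps_G\|w_i^\pm\|\|w_j^\pm\|.
\]
So the same data are admissible for both signs. Since
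$\|x_+-x_-\|=2\delta$, we have $\|\hx-x_*\|\ge\delta$ with probability at
least $\frac23\cdot\frac12$. By averaging, there is a fixed choice of $h$, $v$
and the sign for which the probability is still at least $1/3$.

\emph{The backward error.} If $\eta\le\delta\sigma/5$, then
$\eta\le\sigma/80$, and Lemma~\ref{l_wedin} gives
\[
\|\hx-x_*\|\le\Big(3\cdot\tfrac{80}{79}+\big(\tfrac{80}{79}\big)^2\Big)
\frac{\eta}{\sigma}<\delta.
\]
Thus $\|\hx-x_*\|\ge\delta$ implies $\eta>\delta\sigma/5=\tau_0^2/(80\sigma)$.
\end{proof}

The condition on $N$ holds for all three systems once $n\ge27$. The
elementwise errors of Definition~\ref{d_two} imply the normwise bounds of
Theorems \ref{t_main} and~\ref{t_hpne} with $n\eps_G$ in place of $\eps_G$.
Hence, for bounded $\chi$, Theorem~\ref{t_low} matches the last summand of
their backward error bounds up to a factor of order $n$. The choice
$\sigma=\tau_0$, which is possible for $\eps_G\le\eps_s/4$, gives the worst
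case errors
\[
\eta\ge\eps_s\sqrt{\eps_G}/80\quad\text{for all methods},\qquad
\eta\ge\sqrt{\eps_s\eps_G}/80\quad\text{for uncentered methods}.
\]

\subsection{Methods with subsequent iteration}\label{s_iter}

Iterative refinement can improve the solution of a particular problem. It has
much less effect on the worst case.

\begin{theorem}\label{t_iter}
Consider a deterministic two-stage method that, after the second stage, also
receives $b$ exactly and performs $K\ge1$ adaptively chosen exact matrix
vector products with $A$ or $A^T$. If
$m\ge n\ge1+4K\lceil4\ln(16NK)\rceil$, then there are $A$ of full column rank,
$b$, and admissible errors such that
\[
\eta\ge\frac{\eps_s\sqrt{\eps_G}}{300\,K}.
\]
\end{theorem}

\begin{proof}
\emph{A hidden subspace.} Return $\tilde A=e_1e_1^T$ and $\tilde b=e_1$, which
fixes the pairs $(p_i,t_i)$. Let $L\equiv4K$, and split $\{1,\ldots,k\}$ into
$L$ blocks of size at least $4\ln(4NL)$. Let $h\in\R^k$ be a random sign
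vector, and let the columns of $V\in\R^{k\times L}$ be independent random sign
vectors supported on the respective blocks. Then $V^TV=I$. Apply
\eqref{e_hoef} to $h$ and $q_i$, and to each column of $V$ and the
corresponding block of $y_i\equiv q_i+t_ih$. The failure probabilities sum to
at most $2N(L+1)/(4NL)<1$. Hence we can fix $h$ and $V$ with
\[
\|y_i\|\ge|t_i|/\sqrt2,\qquad\|V^Ty_i\|\le\|y_i\|/\sqrt2,\qquad1\le i\le N.
\]
With $\Pi\equiv I-VV^T$ and $\nu_i\equiv\|\Pi y_i\|$, this implies
$|t_i|\le2\nu_i$ and $\|V^Tq_i\|\le\|V^Ty_i\|+|t_i|\le3\nu_i$.

Let $\delta\equiv\lambda\sqrt{\eps_G}/5$. For a symmetric nonsingular
$M\in\R^{L\times L}$ with $\|M\|\le1$ and a unit vector $x_M\in\R^L$, set in
\eqref{e_hard}
\[
B\equiv\lambda\Pi+\delta\,VMV^T,\qquad
x_*\equiv\begin{bmatrix}1\\\Pi h+Vx_M\end{bmatrix},\qquad b\equiv Ax_*.
\]
The first stage is admissible since $\|b-e_1\|\le\sqrt2\,\lambda$, and we have
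$\|b\|+\|x_*\|\le3$. The middle block of $w_i$ is
\[
\lambda\Pi y_i+\delta\,VM(V^Tq_i+t_ix_M).
\]
The second summand is orthogonal to $\range(\Pi)$, and its norm is at most
$5\delta\nu_i=\sqrt{\eps_G}\,\lambda\nu_i\le\sqrt{\eps_G}\,\|w_i\|$. Omitting
it produces admissible values $g_{ij}$ that do not depend on $M$ and $x_M$.

\emph{The products.} Let $T\in\R^{L\times L}$ be tridiagonal with zero
diagonal and off-diagonal elements $1/2$. Its eigenvalues are
$\cos(j\pi/(L+1))$, $1\le j\le L$. Since $L$ is even,
$\sigma_L(T)=\sin(\pi/(2L+2))\ge1/(L+1)$. The unit vector
$a\equiv\sqrt{2/L}\,(0,1,0,-1,0,1,\ldots)^T$ satisfies $Ta=e_1/\sqrt{2L}$.
Take $M\equiv UTU^T$ and $x_M\equiv Ua$ with an orthogonal matrix
$U=[U_1\ \cdots\ U_L]$. Then $b$ depends on $U$ only through $U_1$, which we
fix.

Each product with $A$ or $A^T$ requires one product $Mq$. Before the $j$th
product, suppose that $U_1,\ldots,U_{2j-1}$ are fixed. Choose $U_{2j}$ so that
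$q$ lies in the span of $U_1,\ldots,U_{2j}$, and choose any further orthonormal
vector $U_{2j+1}$. Because $T$ is tridiagonal, this determines $Mq$. After $K$
products, complete $U$ arbitrarily.

Negating $U_{2K+2},\ldots,U_L$ changes none of the data that the method has
received. These columns multiply half of the nonzero elements of $a$, so the
two solutions $x_*$ are at distance $\sqrt2$. For one of them,
$\|\hx-x_*\|\ge1/\sqrt2$. If $\eta\le\sigma_n(A)/6$, then Lemma~\ref{l_wedin}
would give $\|\hx-x_*\|\le3/5<1/\sqrt2$. Therefore
\[
\eta>\frac{\sigma_n(A)}6\ge\frac{\delta}{6(4K+1)}
\ge\frac{\eps_s\sqrt{\eps_G}}{300\,K}.\qedhere
\]
\end{proof}

Theorem~\ref{t_iter} shows that the exponent $1/2$ is a threshold. Let
$\eps_G=u$ and $\eps_s=u^c$ with $c<1/2$, and let $N$ be polynomial in $n$.
Then no deterministic method with a number of products polynomial in
$\log(1/u)$ achieves $\eta\lesssim u$ for all problems.

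\section{Preconditioning}\label{s_prec}

We construct a low precision preconditioner for which $\chi$ is bounded for
every matrix (Section~\ref{s_shift}), and verify the hypotheses of
Theorem~\ref{t_main} in floating point arithmetic (Section~\ref{s_fp}).

We use the standard model of floating point arithmetic without overflow or
underflow \cite[(2.4), (2.5)]{H02}, and assume that low precision numbers are
representable in working precision. The columns of $C\equiv[A\ \ b]$ have
norms in $[1,3]$. This can be arranged without roundoff error by discarding
zero columns and scaling the others by powers of two. In particular,
$1\le\|A\|\le3\sqrt n$ and $\|b\|\ge1$.

\subsection{A shifted randomized preconditioner in low precision}\label{s_shift}

Algorithm~\ref{alg} has two shifts. The shift $\lambda$ bounds the norm of the
preconditioned matrix, and the shift $\mu$ ensures that the Cholesky
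factorization exists. Neither depends on $\kappa(A)$.

\begin{algorithm}[h]
\caption{CPNE with a shifted low precision preconditioner}\label{alg}
\begin{algorithmic}[1]
\Require $A\in\R^{m\times n}$, $b\in\R^m$, $\Omega\in\R^{d\times m}$ with
$d\ge n$, floating point shifts $\lambda,\mu>0$
\Ensure Solution $\hx$ of \eqref{e_ls}
\Statex \emph{In precision $u_s$:}
\State Householder QR of
$\begin{bmatrix}\Omega A&\Omega b\\ \lambda I_n&0\end{bmatrix}$; keep the
leading $n$ rows $[\hat R\ \ \hat c]$ of the triangular factor
\Statex \emph{In precision $u$:}
\State Solve $A_1\hat R=A$ by substitution
\State $b_1=b-A_1\hat c$
\State Solve $(A_1^TA_1+\mu I_n)\hz=A_1^Tb_1$ by Cholesky factorization
\State Solve $\hat R\hx=\hat c+\hz$ by substitution
\end{algorithmic}
\end{algorithm}

The sketching matrix has to satisfy
\begin{equation}\label{e_emb}
\tfrac12\|Cy\|\le\|\Omega Cy\|\le\tfrac32\|Cy\|\qquad\text{for all }y\in\R^{n+1}.
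\end{equation}
This concerns the exact data only, and standard sketches satisfy it with high
probability. For instance, let $\Omega=\sqrt{m/d}\,S\mathcal FD$ as in
\cite{I25}, where $D$ is a diagonal matrix of random signs, $\mathcal F$ is an
orthogonal trigonometric transform, and $S$ samples $d$ rows uniformly with
replacement. Let $\mu_0$ be the largest squared row norm of an orthonormal
basis of $\range(\mathcal FDC)$. Given $D$, the matrix Chernoff inequality
\cite[Theorem 1.1]{T12} bounds the failure probability of \eqref{e_emb} by
$2(n+1)\exp(-0.4\,d/(m\mu_0))$.

We describe the roundoff errors in line~1 by a matrix $\Delta$ with
\begin{equation}\label{e_qr}
\begin{bmatrix}\Omega A&\Omega b\\\lambda I_n&0\end{bmatrix}+\Delta
=Q\begin{bmatrix}\hat R&\hat c\\0&*\end{bmatrix},\qquad Q^TQ=I_{n+1}.
\end{equation}
Rounding and multiplying $\Omega$ and $C$ causes an error
$O(mu_s)\|\Omega\|_F\|C\|_F$ \cite[Section 3.5]{H02}, and Householder QR has
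columnwise relative backward error $O(dnu_s)$ \cite[Theorem 19.4]{H02}. Hence
there is an absolute constant $c_0$ such that \eqref{e_qr} holds with
\begin{equation}\label{e_p}
\|\Delta\|\le p\,u_s,\qquad p\equiv c_0(m+dn)\sqrt n\,(1+\|\Omega\|_F),
\end{equation}
provided $pu_s\le1/2$ and $\lambda\le1$. Only the value of $\|\Delta\|$ enters
below, so the results also apply to fast implementations of the sketch.

\begin{lemma}\label{l_prec}
Let \eqref{e_emb} and \eqref{e_qr} hold with $2\|\Delta\|\le\lambda\le1$. Then
$\hat R$ is nonsingular, and
\[
\|\hat R^{-1}\|\le2/\lambda,\qquad\|A\hat R^{-1}\|\le4,\qquad
\|\hat R\|\le3\|A\|,\qquad\|\hat c\|\le3\|b\|.
\]
Moreover, there is $W\in\R^{n\times m}$ with $\|W\|\le3/2$ and
$\big\|[\hat R\ \ \hat c]-WC\big\|\le3\lambda/2$.
\end{lemma}

\begin{proof}
Multiply \eqref{e_qr} by $[x^T\ \ 0]^T$,
\[
\|\hat Rx\|\ge\max\{\|\Omega Ax\|,\lambda\|x\|\}-\tfrac\lambda2\|x\|
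\ge\tfrac12\max\{\|\Omega Ax\|,\lambda\|x\|\}
\ge\max\{\tfrac14\|Ax\|,\tfrac\lambda2\|x\|\}.
\]
This proves nonsingularity and the first two bounds. Let $Q_1$ hold the
leading $n$ columns of $Q$, with leading $d$ rows $Q_{11}$ and trailing $n$
rows $Q_{21}$. Multiply \eqref{e_qr} by $Q_1^T$,
\[
[\hat R\ \ \hat c]=Q_{11}^T\Omega C+\lambda\,[Q_{21}^T\ \ 0]+Q_1^T\Delta.
\]
Take $W\equiv Q_{11}^T\Omega P$, where $P$ is the orthogonal projector onto
$\range(C)$. Then $\|W\|\le3/2$ by \eqref{e_emb}, and the last two summands
together have norm at most $3\lambda/2$. The bounds on $\|\hat R\|$ and
$\|\hat c\|$ follow from $\lambda\le1\le\min\{\|A\|,\|b\|\}$.
\end{proof}

\subsection{Roundoff error analysis}\label{s_fp}

Let $\gamma_j\equiv ju/(1-ju)$, and $\gamma\equiv\gamma_{3m+1}$ where
$(3m+1)u<1$. We use the following results from \cite{H02}. Absolute values and
inequalities between matrices are elementwise.
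\begin{enumerate}
\item[(a)] An inner product $x^Ty$ of length $j$ is computed with error at
most $\gamma_j|x|^T|y|$ (Section 3.1).
\item[(b)] Substitution with a nonsingular triangular $T\in\R^{n\times n}$
solves a system with matrix $T+\Delta T$, where $|\Delta T|\le\gamma_n|T|$
(Theorem 8.5).
\item[(c)] Let $G\in\R^{n\times n}$ be symmetric positive definite and
$n\gamma_{n+1}<1/2$. The Cholesky factorization succeeds if $G$, scaled
symmetrically to unit diagonal, has smallest eigenvalue at least
$2n\gamma_{n+1}$ (Theorem 10.7). Then the computed factor $T$ satisfies
$|T^TT-G|\le\gamma_{n+1}|T^T||T|$, and the computed solution solves a system
with matrix $G+\Delta G$, where $|\Delta G|\le\gamma_{3n+1}|T^T||T|$ (Theorems
10.3 and 10.4).
\end{enumerate}

\begin{theorem}\label{t_fp}
Let $A$ have any rank; let \eqref{e_emb} and \eqref{e_qr} hold; and
\[
\max\{2\|\Delta\|,\ 200\,n^{3/2}\gamma\}\le\lambda\le1,\qquad
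100\,n\gamma\le\mu\le200\,n\gamma,\qquad\theta\equiv2025\,n\gamma.
\]
Then Algorithm~\ref{alg} runs to completion, and its computed solution satisfies
\[
\eta\le11\,\theta
+\frac{8\,\theta\lambda^2}{\max\{1/\kappa(A),\,\rho,\,2\lambda\sqrt\theta\}}
\le11\,\theta+4\lambda\sqrt\theta.
\]
\end{theorem}

\begin{proof}
The hypotheses imply $n\gamma\le1/200$ and $\mu\le1$. We follow
Algorithm~\ref{alg} line by line, where $A_1$, $b_1$, $\hz$ and $\hx$ denote
computed quantities.

\emph{Line 2.} Applying (b) to each row gives $A_1\hat R=A+E_1$ with
$|E_1|\le\gamma|A_1||\hat R|$, so that
$\|E_1\|\le n\gamma\|A_1\|\|\hat R\|$. By Lemma~\ref{l_prec} and
$\|\hat R\|\le9\sqrt n$,
\[
\|A_1\|\le\|A\hat R^{-1}\|+\|E_1\|\|\hat R^{-1}\|
\le4+\frac{18\,n^{3/2}\gamma}{\lambda}\|A_1\|\le4+0.09\,\|A_1\|.
\]
Hence $\|A_1\|\le5$ and $\|E_1\|\le15\,n\gamma\|A\|$.

\emph{Line 3.} By (a), $b_1=b+e_b-A_1\hat c$, where
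\[
\|e_b\|\le\gamma\big(\|b\|+\|A_1\|_F\|\hat c\|\big)\le16\,n\gamma\|b\|.
\]

\emph{Line 4.} By (a), the computed right hand side is $A_1^Tb_1+f$ with
$\|f\|\le5\sqrt n\,\gamma\|b_1\|$. The computed symmetric matrix is
\[
G=A_1^TA_1+\mu I+F_1,\qquad|F_1|\le\gamma\big(|A_1|^T|A_1|+\mu I\big).
\]
Thus $\|F_1\|\le26\,n\gamma$. The eigenvalues of $G$ are at least
$74\,n\gamma$, and its diagonal elements are at most $26(1+\gamma)\le27$.
After scaling to unit diagonal, the eigenvalues exceed $2n\gamma$. By (c) the
factorization succeeds, and $\|T\|_F^2\le\trace(G)/(1-\gamma)\le28\,n$.
Therefore $(A_1^TA_1+F)\hz=A_1^Tb_1+f$, where
\[
F\equiv\mu I+F_1+\Delta G,\qquad\|F\|\le(200+26+28)\,n\gamma\le12\,n\gamma\cdot5^2.
\]

\emph{Line 5.} The computed sum is $(I+D_1)^{-1}(\hat c+\hz)$ with diagonal
$|D_1|\le uI$. Apply (b) and multiply by $I+D_1$,
\[
(\hat R+E_2)\hx=\hat c+\hz,\qquad|E_2|\le\gamma_{n+1}|\hat R|.
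\]
The matrix $\hat R+E_2$ is triangular with nonzero diagonal, and
$\|E_2\|\le3\sqrt n\,\gamma\|A\|\le\frac32\lambda\|A\|$.

\emph{Application of Theorem~\ref{t_main}.} With $W$ from Lemma~\ref{l_prec},
set
\[
E_s\equiv\hat R+E_2-WA,\qquad e_s\equiv\hat c-Wb,\qquad E_A\equiv E_1+A_1E_2.
\]
Then $A_1(WA+E_s)=A+E_A$, and
\[
\|E_s\|\le3\lambda\|A\|,\qquad\|e_s\|\le\tfrac32\lambda\|b\|,\qquad
\|E_A\|\le30\,n\gamma\|A\|.
\]
So Theorem~\ref{t_main} applies with
\[
\alpha=5,\qquad\beta=\tfrac32,\qquad\eps_A=30\,n\gamma,\qquad
\eps_G=12\,n\gamma,\qquad\eps_s=\eps_c=2\lambda.
\]
These values give $3\chi^2\eps_G=\theta$ and $\tau=2\lambda\sqrt\theta$.
Finally, $4\eps_A\le\theta$ and $2\theta(\rho+2\eps_c)\le10\,\theta$.
\end{proof}

Let $\lambda$ be the smallest power of two that is at least
$\max\{2pu_s,200\,n^{3/2}\gamma\}$, with $p$ from \eqref{e_p}. Then the
condition $\lambda\le1$ restricts only the dimensions and the precisions, and
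Theorem~\ref{t_fp} proves \eqref{e_lawc} for the computed solution. In
particular, Algorithm~\ref{alg} is backward stable for every matrix if
$u_s\lesssim\sqrt u$. IEEE single and double precision form such a pair, since
$u_s=2^{-24}$ and $u=2^{-53}$ give $u_s\sqrt u<6u$.

The perturbation of each column of $A$ is at most $3\sqrt n\,\eta$ times the
norm of that column, and this statement survives when the initial scaling is
undone. It has the same form as the guarantee for Householder QR
\cite[Theorem 20.3]{H02}. The dimensional factors and the shifts are worst
case values, and we do not claim that they are sharp.

\section{Numerical Example}\label{s_num}

We report no machine experiments. The following example can be checked by
hand. It shows that the gap between \eqref{e_lawc} and \eqref{e_lawp} occurs
in IEEE double precision with rounding to nearest. Let $\lambda=2^{-24}$,
$\sigma=2^{-39}$, and
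\[
A=\begin{bmatrix}1&1\\0&\sigma\end{bmatrix},\qquad
b=\begin{bmatrix}1\\\sigma\end{bmatrix},\qquad
x_*=\begin{bmatrix}0\\1\end{bmatrix},\qquad
\hat R=\begin{bmatrix}1&1-\lambda\\0&\lambda\end{bmatrix},\qquad
\hat c=\begin{bmatrix}1\\0\end{bmatrix}.
\]
Here $\kappa(A)\approx2^{40}$. With $W=I$, the preconditioner $\hat R$ and the
center $\hat c$ have single precision accuracy, $\eps_s=\eps_c=2^{-24}$. The
matrices
\[
A_1=A\hat R^{-1}=\begin{bmatrix}1&1\\0&2^{-15}\end{bmatrix},\qquad
A_1^TA_1=\begin{bmatrix}1&1\\1&1+2^{-30}\end{bmatrix}
\]
are computed exactly, and so is the Cholesky factor, which equals $A_1$. No
shift $\mu$ is needed.

\paragraph{PNE.}
The only roundoff error occurs when $A_1^Tb=[1\ \ \ 1+2^{-54}]^T$ is rounded
to $[1\ \ 1]^T$. The result $\hx=[1\ \ 0]^T$ has no correct digits. In
contrast, Lemma~\ref{l_gi} with $R_s=\hat R$ and $\eps_A=u$ suggests an error
of at most about $10^{-3}$, because its model does not contain this rounding.
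Perturbations of relative size $\rho<1/\kappa(A)$ leave $A$ nonsingular, so
the perturbed residual must vanish. Hence
$\eta=\rho\approx7.5\cdot10^{-13}$, which is within a factor of four of
$\sqrt{u\,u_s}$.

\paragraph{CPNE.}
The vectors $b_1=[0\ \ \sigma]^T$, $A_1^Tb_1=[0\ \ 2^{-54}]^T$ and
$\hz=[-\lambda\ \ \lambda]^T$ are computed exactly, and $\hx=x_*$.

\end{document}
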